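\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fF}{\mathsf{F}}
\newcommand{\fK}{\mathsf{K}}
\newcommand{\fB}{\mathsf{B}}
\newcommand{\fL}{\mathsf{L}}
\newcommand{\fG}{\mathsf{G}}
\newcommand{\fC}{\mathsf{C}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Can the symbol describe the eigenvectors? Quantum ergodicity of banded Hermitian Toeplitz matrices on smooth curved domains}
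\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We consider the matrices obtained by restricting a banded $d$-level Toeplitz matrix, $d\ge2$, to the grid points of a domain $\Omega\subset\R^d$. The generating function $f$ is scalar and real, and its frequencies span $\R^d$. Suppose that $\Omega$ is bounded and connected, with a $C^\infty$ boundary whose Gauss curvature is nonzero almost everywhere. We prove that, in every orthonormal eigenbasis, all but a vanishing fraction of the eigenvectors become equidistributed on $\Omega\times\{f=\lambda\}$, where $\lambda$ is the eigenvalue. The boundary need not be convex, algebraic, analytic or generic, and no dynamical hypothesis is made. The result extends to a class of domains with corners, flat sides and unbounded ends of finite measure.

The cause is the diffraction of waves by the staircase boundary. The main step is a lattice counterpart of Ivrii's conjecture, valid in every dimension for arbitrary $C^\infty$ mirrors of nonzero Gauss curvature: almost no nondegenerate chain of reflections returns to its initial frequency.

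\medskip
\noindent\textit{Keywords } Discretization of PDEs, Curved and unbounded domains, Eigenvectors of matrix-sequences, GLT theory, Quantum ergodicity, Functional transcendence.

\section{Introduction}

Consider a self-adjoint constant coefficient differential operator on $\Omega\subset\R^d$, $d\ge2$. If we approximate it by Finite Differences of step $1/n$, and impose Dirichlet conditions by discarding the exterior nodes, then after scaling we obtain
\begin{equation}\label{An}
A_n=\big[\hat f_{m'-m}\big]_{m,m'\in\Lambda_n},\qquad f(\theta)=\sum_{k\in\Z^d}\hat f_k\e^{\ii k\cdot\theta}.
\end{equation}
Here $f$ is a real trigonometric polynomial and $\Lambda_n\subset\Z^d\cap n\Omega$ is the set of the $d_n$ nodes. The eigenvalues $\lambda_{n,j}$ satisfy
\begin{equation}\label{szego}
\lim_{n\to\infty}\frac1{d_n}\sum_{j=1}^{d_n}F(\lambda_{n,j})=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}F(f(\theta))\,d\theta,\qquad F\in C(\R).
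\end{equation}
For bounded domains this belongs to the theory of reduced Generalized Locally Toeplitz (GLT) sequences \cite{Barb,GS}. Adriani, Schiavoni-Piazza, Serra-Capizzano and Tablino-Possio \cite{ASST} reached unbounded domains of finite measure by means of approximating classes of sequences (a.c.s.), and the corresponding algebra was built in \cite{AS}.

Relation \eqref{szego} does not see the shape of $\Omega$, and it says nothing about eigenvectors. For the five-point Laplacian on a square, each eigenvector is a product of sines. It has one frequency $\theta$, up to signs, and its eigenvalue is the sample $f(\theta)$. On the curved domain tested in \cite{ASST}, the distances between eigenvalues and samples look random, and the authors suggest that a smoother picture should appear if all the variables of the symbol are kept. This raises a basic question. On a curved domain, does an eigenpair still have a frequency, or a location?

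We show that typically it has neither. Assume that the $k$ with $\hat f_k\neq0$ span $\R^d$. Let $\Omega$ be bounded and connected, with $C^\infty$ boundary of Gauss curvature nonzero almost everywhere. Let $\{u_{n,j}\}_j$ be any orthonormal eigenbasis of $A_n$, and let $\{B_n\}$ be a norm-bounded GLT sequence on the same grid, with bounded continuous symbol $\kappa(x,\theta)$. Then
\begin{equation}\label{QE}
\lim_{n\to\infty}\frac1{d_n}\sum_{j=1}^{d_n}\big|u_{n,j}^*B_nu_{n,j}-\langle\kappa\rangle(\lambda_{n,j})\big|^2=0,
\end{equation}
where $\langle\kappa\rangle(E)$ is the mean of $\kappa$ on $\Omega\times\{f=E\}$ for the measure $dx\,dS(\theta)/|\nabla f|$. In informal terms, a typical eigenvector fills the domain uniformly, and its Fourier transform fills the whole level set of the symbol. This property is called quantum ergodicity. It holds in particular on the disc, where it fails for the continuous Laplacian. Theorem \ref{main} also covers the unbounded domain of \cite{ASST}, for the scalar constant coefficient schemes used there.

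The explanation lies in the staircase which replaces the boundary. A wave of frequency $\theta$, hitting a point with normal $\nu$, is reflected into all the outgoing frequencies $\theta+s\nu$ at which $f$ has the same value. For almost every $\nu$ these are dense in the outgoing part of the level set. If the resulting branches never meet again, they do not interfere, and the energy follows an ergodic random billiard.

The difficulty is to prove that they never meet. This is a problem of the same kind as Ivrii's conjecture that periodic billiard trajectories have measure zero \cite{Ivrii}. An arbitrary smooth boundary satisfies no equation and has no analytic continuation, and it might conceivably be shaped so as to bring the branches back together. Theorem \ref{chains} excludes this for curved boundaries. Its proof uses that velocities are algebraic in $\e^{\ii\theta}$, while the reflection law is linear in $\theta$. We show that the transcendence created by one reflection survives all later reflections, even when all functions on the later mirrors are adjoined.

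Section \ref{sec:prel} recalls the needed notions and the earlier results, and Section \ref{sec:geo} introduces the domains and the rays. Section \ref{sec:main} contains the main theorems with their proofs. Examples are given in Section \ref{sec:appl}, and open problems in Section \ref{sec:end}.

\section{Symbols of matrix-sequences and known results}\label{sec:prel}

Throughout, $d\ge2$, $r=d-1$ and $\T^d=(\R/2\pi\Z)^d$. The set $\Omega\subset\R^d$ is open, nonempty and of finite measure, and $\mu$ is the normalized Lebesgue measure on $X=\Omega\times\T^d$.

\begin{defn}
A grid on $\Omega$ is a sequence of finite sets $\Lambda_n\subset\Z^d\cap n\Omega$, of cardinality $d_n\sim n^d|\Omega|$, such that $\Lambda_n\supset\Z^d\cap nO$ for every bounded $O\subset\Omega$ and all large $n$.
\end{defn}

For a matrix of order $d_n$ we put $\|B\|_n^2=d_n^{-1}\tr B^*B$.

\begin{defn}\label{def:symbol}
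A test symbol is a finite sum $b(x,\theta)=\sum_kb_k(x)\e^{\ii k\cdot\theta}$ with $b_k\in C_c(\Omega)$. We set $\Op_n(b)=[b_{m'-m}(m/n)]_{m,m'\in\Lambda_n}$. A sequence $\{B_n\}$ has symbol $\kappa\in L^2(\mu)$ if for every $\varepsilon>0$ there is a test symbol $b$ with
\[
\|\kappa-b\|_{L^2(\mu)}<\varepsilon,\qquad\limsup_{n\to\infty}\|B_n-\Op_n(b)\|_n<\varepsilon.
\]
\end{defn}

Our convention differs from the usual one by the harmless change $\theta\mapsto-\theta$. A norm-bounded reduced GLT sequence with GLT symbol $\kappa$ satisfies Definition \ref{def:symbol}, because the singular values of $B_n-\Op_n(b)$ are distributed as $\kappa-b$. If $q$ is a polynomial, then $\{q(A_n)\}$ has symbol $q\circ f$. Indeed, all but an arbitrarily small fraction of the nodes lie over a compact subset of $\Omega$, and the corresponding rows are eventually those of the Toeplitz matrix generated by $q\circ f$. Taking traces gives \eqref{szego}.

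We need one result from differential algebra. It is the core of Ax's theorem \cite{Ax}, in the form given by Theorem 1 and Proposition 4 of Rosenlicht \cite{Ros}.

\begin{thm}[\cite{Ax,Ros}]\label{ax}
Let $\fF$ be a field of characteristic zero with a family of derivations, and let $\fC$ be their common kernel. Let $\fB\supset\fC$ be a subfield preserved by the derivations. Suppose that $y_1,\dots,y_l\in\fF$ and $w_1,\dots,w_l\in\fF\setminus\{0\}$ satisfy $Dy_a=Dw_a/w_a$ for every $a$ and every $D$ in the family, and that $\td\fB(y,w)/\fB<l$. Then there are $c\in\fC^l\setminus\{0\}$ and $q\in\Z^l\setminus\{0\}$ such that $\sum_ac_ay_a$ and $\prod_aw_a^{q_a}$ are algebraic over $\fB$.
\end{thm}

Quantum ergodicity goes back to Shnirelman, Zelditch and Colin de Verdi\`ere \cite{Shn,Zel,CdV}, whose time averaging argument we use. It was extended to billiards in \cite{GL,ZZ}. These theorems assume that the classical flow is ergodic. Jakobson, Safarov and Strohmaier \cite{JSS} treated rays which split in two at an interface, again under an ergodicity hypothesis, and the role of recombining branches is explained there. For graphs, Anantharaman and Le Masson \cite{ALM} treated regular expanders with few short cycles.

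The closest results on lattices are those of McKenzie and Sabri \cite{MS} for periodic boundary conditions, and of Cao and Xiang \cite{CX} for Dirichlet conditions on a cube. They rest on Fourier and sine bases. They give equidistribution in space, while equidistribution in frequency is false in their setting. On lattice domains with curved sides, chaotic behaviour of the eigenvectors was observed numerically by Ul\v{c}akar and Vidmar \cite{UV}. For ordinary billiards, the planar case of Ivrii's conjecture is the subject of the recent preprint \cite{plane}, which we do not use.

\section{Admissible domains, rays and reflections}\label{sec:geo}

A box is a product $R$ of $d$ open intervals, possibly unbounded. We denote by $\pi_R:\R^d\to\overline R$ the folding map given by the reflections in its sides. Curvature means Gauss--Kronecker curvature, that is, the product of the principal curvatures.

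\begin{defn}\label{def:adm}
Let $f$ be a real trigonometric polynomial whose frequencies span $\R^d$, and let $\Omega$ be connected, open and of finite measure. The pair $(\Omega,f)$ is admissible if there are a box $R\supset\Omega$ and a partition $\partial\Omega=\Gamma\cup W\cup\Sigma$ with the following properties.
\begin{itemize}
\item[(A1)] $\Gamma\subset R$, and near each point of $\Gamma$ the domain is one side of a $C^\infty$ hypersurface. Bounded parts of $\Gamma$ have finite area, and the curvature of $\Gamma$ is nonzero almost everywhere.
\item[(A2)] $W\subset\partial R$, and near each point of $W$ the domain coincides with a half-space. If the $j$-th interval of $R$ is not $\R$, then $f=f_0+f_1\cos\theta_j$ with $f_0,f_1$ independent of $\theta_j$.
\item[(A3)] $\Sigma$ is closed, and each bounded part of it is covered by finitely many compact smooth submanifolds, possibly with boundary, of dimension at most $d-2$.
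\item[(A4)] For almost every direction, no half-line with that direction is contained in $\pi_R^{-1}(\overline\Omega)$.
\end{itemize}
\end{defn}

For the smooth bounded domains of the Introduction, take $R=\R^d$ and $W=\Sigma=\emptyset$. The walls $W$ and the corners $\Sigma$ may be ignored on a first reading. The unfolded domain $\widetilde\Omega=\pi_R^{-1}(\Omega\cup W)$ is open, and its boundary consists of $\widetilde\Gamma=\pi_R^{-1}(\Gamma)$ and $\widetilde\Sigma=\pi_R^{-1}(\Sigma)$.

From now on $(\Omega,f)$ is admissible. We write $v=\nabla f$ and $c_0=\max|v|$, and $\nu$ is the inward unit normal. A frequency $\theta$ is \emph{nondegenerate} if $v(\theta)\ne0$ and the level set of $f$ has nonzero curvature at $\theta$.

\begin{lem}\label{nondeg}
Almost every frequency is nondegenerate.
\end{lem}

\begin{proof}
Otherwise, by analyticity, none is. On some open set the map $\theta\mapsto(f,v/|v|)$ then has constant rank less than $d$. The fibres of a Gauss map of constant rank are pieces of affine subspaces \cite{CL}. So each $\theta$ in this open set lies on a segment, and hence on a line, where $f$ is constant. The closure of the line in $\T^d$ is a coset of a subtorus. Therefore $q\cdot v(\theta)=0$ for some $q\in\Z^d\setminus\{0\}$. One $q$ works on a set of positive measure, hence everywhere. Then all frequencies of $f$ are orthogonal to $q$, a contradiction.
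\end{proof}

A \emph{state} is a pair $(x,\theta)\in(\Gamma\cup W)\times\T^d$. It is incoming if $v(\theta)\cdot\nu(x)<0$, and outgoing if $v(\theta)\cdot\nu(x)>0$. For $x\in\Gamma$ consider the entire function
\begin{equation}\label{g}
g(s)=f(\theta+s\nu(x))-f(\theta).
\end{equation}
The state is \emph{regular} if the components of $\nu(x)$ are rationally independent and all zeros of $g$ are simple. We then write $Z_\pm$ for the set of real zeros with $\pm g'>0$, and $Z_0$ for the set of zeros in the open upper half-plane. Both $Z_+$ and $Z_-$ are nonempty, since $g$ is almost periodic and changes sign. The \emph{reflections} of a regular incoming state are the distinct outgoing states $(x,\theta+s\nu)$, $s\in Z_+$. On a wall orthogonal to the $j$-th axis, regular means $v\cdot\nu\ne0$, and the only reflection changes the sign of $\theta_j$.

A \emph{ray} is a motion $e(t)=(x+tv(\theta),\theta)$, defined on a maximal open time interval $I_e$ on which it stays in $X$. It is \emph{alive} at the times in $I_e$. If it ends in a regular state, its \emph{children} are the rays which start at that time from the reflections of this state. For $\zeta\in X$, the tree $\cT_\zeta$ consists of the ray with $e(0)=\zeta$, called the root, and of all its descendants. After unfolding, rays joined by wall reflections form a straight chord of $\widetilde\Omega$.

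The flux measure on states is $d\eta=|v\cdot\nu|\,dS\,d\theta/((2\pi)^d|\Omega|)$. If a point of $X$ is described by one end of its ray and by the time separating it from that end, then $d\mu=d\eta\,dt$.

\begin{lem}\label{null}
Free flight and each local branch of the reflection preserve $\eta$. Given an $\eta$-null set, for almost every $\zeta$ all rays of $\cT_\zeta$ are bounded, and their ends are regular states outside this set.
\end{lem}

\begin{proof}
By (A1), almost every normal to $\Gamma$ has rationally independent components. The restriction of $f$ to a complex line $\theta+\C\nu$ is then nonconstant and has countably many critical values. So each real line $\theta+\R\nu$ carries only countably many irregular states, and almost every state is regular. Almost every line of a given direction meets $\Omega$ in a set of finite length, misses $\Sigma$, and is transversal to $\Gamma\cup W$ by Sard's theorem. Hence almost every ray is bounded and has regular ends.

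Free flight preserves $\eta$ because $d\mu=d\eta\,dt$ at both ends. For fixed $x$, the measure $|v\cdot\nu|\,d\theta$ is Lebesgue measure in the coordinates formed by $f(\theta)$ and the tangential part of $\theta$. A reflection preserves these coordinates. By the implicit function theorem, countably many smooth branches cover all reflections, and the last assertion follows by induction on the generation.
\end{proof}

\section{Main results}\label{sec:main}

The mean $\langle\kappa\rangle(E)$ was defined after \eqref{QE}. We set it equal to zero at the finitely many critical values of $f$.

\begin{thm}\label{main}
Let $(\Omega,f)$ be admissible, let $\{\Lambda_n\}$ be a grid on $\Omega$, and let $\{u_{n,j}\}_j$ be any orthonormal eigenbasis of the matrix \eqref{An}. Suppose that $\{B_n\}$ has a symbol $\kappa$ which is bounded, and continuous in $\theta$. Then \eqref{QE} holds.
\end{thm}

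The proof occupies the four subsections below. The first is independent of the others and contains the main new argument.

\subsection{Chains of reflections do not close}

Fix $E\in\R$ and smooth oriented hypersurfaces $\Gamma_1,\dots,\Gamma_N\subset\R^d$ of nowhere vanishing curvature, $N\geq1$. A \emph{chain} of length $N$ consists of points $x_j\in\Gamma_j$, with unit normals $\nu_j$, and of nondegenerate frequencies $\theta_0,\dots,\theta_N\in\R^d$ with $f(\theta_j)=E$. Writing $v_j=v(\theta_j)$, we require
\begin{align*}
\theta_j-\theta_{j-1}&=s_j\nu_j,&&s_j\ne0,\quad v_{j-1}\cdot\nu_j\ne0,\quad v_j\cdot\nu_j\neq0&&(1\le j\le N),\\
x_{j+1}-x_j&=t_jv_j,&&t_j\ne0&&(1\le j<N).
\end{align*}
The signs of the $t_j$ are arbitrary. By the implicit function theorem, the chains form a smooth manifold of dimension $2r$. Each of the pairs $(x_j,\theta_{j-1})$, $(x_j,\theta_j)$ and $(x_j,x_{j+1})$ gives local coordinates on it. A chain read backwards is again a chain.

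\begin{thm}\label{chains}
For every $E$, all $\Gamma_1,\dots,\Gamma_N$ as above, and every diagonal matrix $\sigma$ with diagonal entries $\pm1$, the chains with $\theta_N\in\sigma\theta_0+2\pi\Z^d$ form a set of measure zero.
\end{thm}

The periodicity of $f$ is essential. For $f(\theta)=|\theta|^2$, the billiard maps of two confocal ellipses commute, which gives an open set of chains with $\theta_4=\theta_0$; see \cite{Glu}.

We prove the theorem at the level of Taylor series. Expand all the above quantities, and $z_j=(\e^{\ii\theta_j^a})_{a=1}^d$, at one point of the manifold of chains. They become formal power series in $2r$ variables. Let $\fF$ be the algebraic closure of the fraction field of the ring of such complex series. Let $\cD$ be the $\fF$-span of the $2r$ partial derivatives, whose common kernel in $\fF$ is $\C$. In this subsection a bar denotes algebraic closure in $\fF$, and a vector belongs to a field if its components do. The following facts come from the definition of a chain.
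\begin{itemize}
\item[(C1)] For $D\in\cD$ we have $\nu_j\cdot Dx_j=\nu_j\cdot D\nu_j=v_j\cdot D\theta_j=0$ and $Dz_j^a=\ii z_j^aD\theta_j^a$.
\item[(C2)] The maps $D\mapsto Dx_j$ and $D\mapsto D\theta_j$ have rank $r$. No $D\ne0$ kills one of the coordinate pairs listed above.
\item[(C3)] $D\nu_j=0$ if and only if $Dx_j=0$. The vectors $\nu_j$ and $D\nu_j$, $D\in\cD$, span $\fF^d$. Hence $c\cdot\nu_j\ne0$ for $c\in\C^d\setminus\{0\}$.
\item[(C4)] The field $\C(z_j)$ contains $v_j$, has transcendence degree $r$, and is algebraic over the field generated by the ratios of the components of $v_j$. In particular $z_j\in\overline{\C(x_j,x_{j+1})}$ for $1\le j<N$.
\end{itemize}
Fact (C3) expresses the curvature of $\Gamma_j$. For (C4), the equation $f=E$ bounds the transcendence degree by $r$, while the direction of $v_j$ has a differential of rank $r$ by nondegeneracy.

Put $\cD_j=\{D\in\cD:Dx_j=0\}$, and let $\fK_j\subset\fF$ be the common kernel of $\cD_j$. This is the field of \emph{all} functions of $x_j$. It is algebraically closed and contains $x_j$ and $\nu_j$. If $y^1,\dots,y^r$ are components of $x_j$ with independent differentials, then every $\phi\in\fK_j$ satisfies
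\begin{equation}\label{chainrule}
D\phi=\sum_{a=1}^r\phi_a\,Dy^a\quad(D\in\cD),\qquad\text{with }\phi_a\in\fK_j.
\end{equation}
To see this, complete the $y^a$ to a coordinate system and use that the coordinate derivations commute.

Choose $r$ components of $x_1$ and $r$ components of $z_1$ with independent differentials, and let $\partial_1,\dots,\partial_{2r}$ be the dual basis of $\cD$. We call a subfield of $\fF$ \emph{stable} if it is algebraically closed, contains $\fK_1$ and $z_1$, and is preserved by all $\partial_i$. Define
\[
\fB_1=\overline{\fK_1(z_1)},\qquad\fL_{j+1}=\overline{\fB_j\fK_{j+1}},\qquad\fB_{j+1}=\overline{\fL_{j+1}(s_{j+1},z_{j+1})}.
\]
These fields are stable, by induction. Indeed, for $D=\partial_i$ we have
\begin{align*}
Dx_{j+1}&=Dx_j+t_jDv_j+(Dt_j)v_j,\\
D\theta_{j+1}&=D\theta_j+s_{j+1}D\nu_{j+1}+(Ds_{j+1})\nu_{j+1}.
\end{align*}
The scalar products with $\nu_{j+1}$ and $v_{j+1}$, respectively, determine $Dt_j$ and $Ds_{j+1}$, and \eqref{chainrule} takes care of $\fK_{j+1}$.

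We shall prove that $s_1$ and $z_0$ never enter this tower. The first lemma says that they can only enter together.

\begin{lem}\label{dich}
If $\fB$ is stable, then either $s_1,z_0\in\fB$, or $\td\fB(s_1,z_0)/\fB=d$. In the second case $s_1\notin\fB$, and $z_0$ has transcendence degree $r$ over $\fB(s_1)$.
\end{lem}

\begin{proof}
By (C4) the degree is at most $d$, and equality gives the last assertion. Suppose that it is smaller. We apply Theorem \ref{ax} to the $d$ pairs
\begin{equation}\label{pairs}
y_a=\ii s_1\nu_1^a,\qquad w_a=z_1^a/z_0^a.
\end{equation}
It gives $s_1\,c\cdot\nu_1\in\fB$ for some $c\in\C^d\setminus\{0\}$, so $s_1\in\fB$ by (C3). The vectors $\partial_i\theta_0=\partial_i\theta_1-\partial_i(s_1\nu_1)$ then belong to $\fB$. They span the hyperplane orthogonal to $v_0$. Hence the direction of $v_0$ is defined over $\fB$, and $z_0\in\fB$ by (C4).
\end{proof}

The second lemma is what allows arbitrary mirrors. It treats the functions of a mirror as constants of a single derivation.

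\begin{lem}\label{const}
Let $D\in\cD$ have kernel $\fC$. Let $\fG\supset\C(\nu_1,z_1)$ be an algebraically closed subfield of $\fF$ preserved by $D$. If $s_1,z_0\in\overline{\fG\fC}$, then $D\theta_0\in\fG$. If moreover $Dx_1\ne0$, then $s_1\in\fG$.
\end{lem}

\begin{proof}
Let $(y,w)$ be one of the pairs \eqref{pairs}. Both elements are algebraic over $\fC(g_1,\dots,g_k)$ for some $g_1,\dots,g_k\in\fG$. Since $\fG$ is algebraically closed, the tensor product over $\fG$ of $k+1$ copies of $\fF$ is an integral domain. By the Leibniz rule, $D$ extends to its fraction field. Let $\fC'$ be the kernel of the extension. It contains all copies of $\fC$ and is relatively algebraically closed.

The copies $(y^{(i)},w^{(i)})$ of $(y,w)$ are all algebraic over $\fC'(g_1,\dots,g_k)$. Thus these $k+1$ pairs have transcendence degree at most $k$ over $\fC'$. By Theorem \ref{ax}, a nontrivial monomial in the $w^{(i)}$ lies in $\fC'$. Its logarithmic derivative gives $\sum_iq_i(Dy)^{(i)}=0$, with integers $q_i$ not all zero. Now the copies of an element of $\fF\setminus\fG$ are linearly independent over $\fG$ in the tensor product. Therefore $Dy\in\fG$.

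We have shown that $D(s_1\nu_1)\in\fG$, and hence $D\theta_0\in\fG$. The part of $D(s_1\nu_1)$ orthogonal to $\nu_1$ is $s_1D\nu_1$, so the last assertion follows from (C3).
\end{proof}

\begin{prop}\label{tower}
For the expansion at any chain of length $N$, we have $\td\fB_N(s_1,z_0)/\fB_N=d$.
\end{prop}

\begin{proof}
By Lemma \ref{dich} it is enough to exclude $s_1,z_0\in\fB_N$. We use induction on $N$.

\emph{The case $N=1$.} Suppose that $s_1,z_0\in\fB_1$. The $d$ pairs \eqref{pairs} have transcendence degree at most $r$ over $\fK_1$. Theorem \ref{ax}, for the family $\cD_1$, gives a nontrivial monomial $\prod w_a^{q_a}\in\fK_1$. So $(q\cdot\nu_1)Ds_1=0$ for $D\in\cD_1$, and $s_1\in\fK_1$. Hence $D\theta_0=D\theta_1$ for $D\in\cD_1$, which makes $v_0$ and $v_1$ parallel by (C1) and (C2).

Now let $D=\partial_1$, so that $D\theta_1=0$ and $Dx_1\ne0$. Then $D\theta_0=-D(s_1\nu_1)$ is a nonzero vector of $\fK_1$ which is orthogonal to $v_0$, and so to $v_1$. By (C4), $z_1$ has transcendence degree less than $r$ over $\fK_1$. This is false, because $\partial_{r+1},\dots,\partial_{2r}$ kill $\fK_1$ and are dual to $r$ components of $z_1$.

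Assume now the statement for all chains of length $N$, and take a chain of length $N+1$.

\emph{Step 1: adjoining the next mirror.} Suppose that $s_1,z_0\in\fL_{N+1}$, and put $\fG=\overline{\fB_N(t_N)}$. By transversality, $D=\sum a_i\partial_i$ belongs to $\cD_{N+1}$ exactly when $Dx_N+t_NDv_N$ is parallel to $v_N$. This is a linear system over $\fG$, so $\cD_{N+1}$ has a basis with coefficients in $\fG$. Each $D$ in this basis preserves $\fG$, because $Dx_{N+1}=0$ gives $Dt_N\in\fG$. Its kernel contains $\fK_{N+1}$, so Lemma \ref{const} applies to it.

If all these $D$ kill $x_1$, then $\cD_{N+1}=\cD_1$. In that case $\fK_{N+1}=\fK_1$ and $\fL_{N+1}=\fB_N$, against the induction hypothesis. So Lemma \ref{const} gives $s_1\in\fG$. Since $s_1\notin\fB_N$, we have $\fG=\overline{\fB_N(s_1)}$, and $z_0$ has transcendence degree $r$ over $\fG$. By (C4), no nonzero vector of $\fG$ is orthogonal to $v_0$. As $D\theta_0\in\fG$, we get $D\theta_0=0$ for each $D$ in the basis. Comparing dimensions,
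\begin{equation}\label{focus}
\cD_{N+1}=\{D\in\cD:Dz_0=0\}.
\end{equation}

To exclude \eqref{focus}, consider the reversed chain $x_N,\dots,x_1$ of length $N$, and let $\fB^*$ be the last field of its tower. This field contains $\fK_N$, $z_{N-1}$ and $z_0$, and it is preserved by a basis of $\cD$. By induction, $s_N\notin\fB^*$. By \eqref{focus}, $\cD_{N+1}$ is defined in that basis by linear equations over $\fB^*$. So it contains some $D\ne0$ which preserves $\fB^*$. Let $\fC\supset\fK_{N+1}$ be the kernel of $D$, and note that $Dx_N\ne0$ by (C2).

By (C4) we have $z_N\in\overline{\fB^*\fC}$. This field is preserved by $D$, so it contains $D\theta_N-D\theta_{N-1}=D(s_N\nu_N)$. Thus it contains $s_ND\nu_N$, and hence $s_N$. Lemma \ref{const}, applied to the reversed chain, now gives $s_N\in\fB^*$, a contradiction. By Lemma \ref{dich}, $(s_1,z_0)$ has transcendence degree $d$ over $\fL=\fL_{N+1}$.

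\emph{Step 2: adjoining the next reflection.} Suppose that $s_1,z_0\in\fB_{N+1}$. The degree of $\fB_{N+1}$ over $\fL$ is at most $d$, so by Step 1 it equals $d$, and $s_{N+1}\notin\fL$. Apply Theorem \ref{ax} over $\fL$ to one of the pairs \eqref{pairs}, together with the $d$ analogous pairs at $x_{N+1}$. In the resulting linear combination the coefficient of $y_a$ is nonzero, by (C3) and because $s_{N+1}\notin\fL$. Doing this for each $a$, we find $Q\in\C^{d\times d}$ with
\[
s_1\nu_1-s_{N+1}Q\nu_{N+1}\in\fL.
\]
Both normals belong to $\fL$, while $s_1$ and $s_{N+1}$ do not. Hence $Q\nu_{N+1}$ is a nonzero multiple of the unit vector $\nu_1$. It follows that $\nu_1\in\fK_{N+1}$, and then $x_1\in\fK_{N+1}$ by (C3). For $N=1$ this contradicts (C2). For $N\ge2$, (C4) gives $z_1\in\overline{\fK_2\fK_{N+1}}$, which contradicts the induction hypothesis for the chain $x_2,\dots,x_{N+1}$.
\end{proof}

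\begin{proof}[Proof of Theorem \ref{chains}]
Suppose that, for some $k\in\Z^d$, the smooth map $\theta_N-\sigma\theta_0-2\pi k$ vanishes on a set of positive measure. As in the study of absolutely periodic trajectories \cite{SV}, we expand at a density point of this set. The whole Taylor series vanishes there, since a nonzero leading term would give the zero set density zero. Hence $z_0^a=(z_N^a)^{\pm1}\in\fB_N$ for every $a$, against Proposition \ref{tower}.
\end{proof}

\subsection{Reflection of a wave packet on the staircase}

Let $U_n(t)=\e^{-\ii ntA_n}$, and let $T=[\hat f_{m'-m}]$ act on $\ell^2(\Z^d)$. We work in the Banach space of bounded sequences $\psi=(\psi_n)$, $\psi_n\in\ell^2(\Lambda_n)$, modulo null sequences, with norm $\limsup_n\|\psi_n\|$. Two sequences are called orthogonal if their scalar products tend to zero. For a Schwartz function $a$ put
\[
\phi_n[x,\theta,a](m)=n^{-d/4}a\Big(\frac{m-nx}{\sqrt n}\Big)\e^{\ii\theta\cdot m},
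\]
restricted to $\Lambda_n$ when needed. A \emph{packet} at $\zeta\in X$ is a limit, in this Banach space, of sequences $\omega_n\phi_n[\zeta,a]$ with $|\omega_n|=1$. For a packet, $\|\psi_n\|$ converges. Moreover $\Op_n(b)$ and its adjoint act on it as the scalars $b(\zeta)$ and $\overline{b(\zeta)}$. Hence packets at distinct points are orthogonal.

Let $e$ be a ray of frequency $\theta$, and define $a_t$ by $\hat a_t(\xi)=\e^{-\ii tf''(\theta)\xi\cdot\xi/2}\hat a(\xi)$. By Taylor's formula,
\[
\varphi_n(t)=\e^{-\ii ntf(\theta)}\phi_n[e(t),a_t]\qquad\text{satisfies}\qquad\|(\ii\partial_t-nT)\varphi_n\|=O(n^{-1/2}).
\]
Let $t$ range over a compact part of $I_e$, which we may extend up to distance $n^{-1/3}$ from a regular end. Then $\varphi_n(t)$ is smaller than any power of $n$ on and near the complement of $\Lambda_n$. By Duhamel's formula, $U_n(-t)\varphi_n(t)$ is independent of such $t$, up to $o(1)$. In particular, if $(U_n(t)\psi_n)$ is a packet at $e(t)$ for one $t\in I_e$, then it is so for all $t\in I_e$. We then say that $\psi$ is \emph{carried} by $e$.

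Fix a regular state on $\Gamma$, let $g$ be as in \eqref{g}, and let $\ell=\max\{k\cdot\nu:\hat f_k\ne0\}$. The exterior nodes reached by the stencil fill a layer of depth $\ell$. The next lemma says that outgoing and evanescent waves can cancel any datum on this layer. Its proof uses standard ideas on functions of sine type \cite{Levin}.

\begin{lem}\label{complete}
The functions $\chi_s(y)=\e^{\ii sy}$, $s\in Z_+\cup Z_0$, span a dense subspace of $L^2(-\ell,0)$.
\end{lem}

\begin{proof}
Suppose that $\Phi(s)=\int_{-\ell}^0h(y)\e^{\ii sy}dy$, with $h\in L^2$, vanishes on $Z_+\cup Z_0$. Put $\Psi(s)=\Phi(s)\overline{\Phi(\bar s)}$. Since $g$ is real on $\R$, the poles of $\Psi/g$ lie in $Z_-$, with residues $|\Phi(s)|^2/g'(s)\le0$.

The exponents $k\cdot\nu$ of $g$ are distinct, and the extreme ones are $\pm\ell$. So $|g(s)|\ge c\,\e^{\ell|\mathrm{Im}\,s|}$ for large $|\mathrm{Im}\,s|$. Choose a vertical line without zeros of $g$. By almost periodicity the same bound holds, with one constant, on a sequence of its translates tending to $+\infty$ and to $-\infty$. Also $|\Psi(s)|\le C\e^{\ell|\mathrm{Im}\,s|}$, and $\Psi\to0$ along horizontal lines. By Plancherel's theorem,
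\[
\int_\R|\Psi(s\pm\ii\tau)|\,ds\le2\pi\|h\e^{-\tau y}\|_2\|h\e^{\tau y}\|_2=o(\e^{\ell\tau}),\qquad\tau\to+\infty.
\]
Integrate $\Psi/g$ over the rectangles bounded by these vertical lines and by $\mathrm{Im}\,s=\pm\tau$. Letting first the width and then $\tau$ tend to infinity, we find that the residues have sum zero. So they all vanish and $\Psi/g$ is entire. It is bounded by the maximum principle, and it tends to zero along a real sequence. Hence $\Psi=0$ and $h=0$.
\end{proof}

\begin{prop}\label{refl}
There is a positive Borel function $p$ of a regular incoming state and one of its reflections, with the following properties.
\begin{itemize}
\item[a)] Its sum over the reflections of a fixed incoming state is $1$. Its sum over the incoming states having a fixed reflection is at most $1$.
\item[b)] Let $\psi$ be carried by a ray $e$ which ends in a regular state. Then $\psi=\sum_{e'}\psi_{e'}$, where $e'$ ranges over the children of $e$, $\psi_{e'}$ is carried by $e'$, and $\|\psi_{e'}\|^2=p(e,e')\|\psi\|^2$.
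\end{itemize}
\end{prop}

\begin{proof}
We may assume that the ray ends at time $0$, in the state $(x,\theta)$. Suppose first that $x\in\Gamma$. In this proof $t$ is the unscaled time of the evolution $\e^{-\ii tA_n}$, and $|t|\le n^{2/3}$. Put
\[
\xi=\frac{m-nx}{\sqrt n},\qquad\tau=\frac t{\sqrt n},\qquad y=\nu\cdot(m-nx),
\]
and let $\xi'$ be the projection of $\xi$ on $\nu^\perp$. Within distance $cn$ of $nx$, the set $\Lambda_n$ coincides with
\[
\Lambda'=\{m\in\Z^d:Y(m)>0\},\qquad Y=y+n\gamma(\xi'/\sqrt n).
\]
Here $\gamma\in C_c^\infty(\nu^\perp)$, $\gamma(0)=0$, $\nabla\gamma(0)=0$, and $\|\nabla\gamma\|_\infty$ is as small as we wish. Let $P$ be the projection on $\ell^2(\Lambda')$, $Q=I-P$ and $H=PTP$. On vectors supported within $O(n^{2/3})$ of $nx$, the powers of $H$ and $A_n$ agree up to an order proportional to $n$. By the exponential series, we may therefore replace $A_n$ by $H$.

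\emph{Step 1: a stability estimate.} We use a positive commutator, as in Kato's theory of smooth operators \cite{Kato}. Write $T=\hat f_0I+G+G^*$, where $G$ contains the diagonals $k$ with $k\cdot\nu>0$. Since $\nabla\gamma$ is small, $QG^*P=0$. The Hermitian operator $M=\ii(G-G^*)$ commutes with $T$, and $QMP=\ii V$, where $V=QTP$. Hence
\[
\ii[H,PMP]=\ii(PMQTP-PTQMP)=2V^*V.
\]
Integrating in time gives $\int_\R\|V\e^{-\ii tH}u\|^2dt\le\|M\|\,\|u\|^2$.

Let $\mathcal B$ be the set of nodes outside $\Lambda'$ which the stencil joins to $\Lambda'$. A function $w(t,m)$ satisfies $(\ii\partial_t-H)Pw=P(\ii\partial_t-T)w+V^*1_{\mathcal B}w$. By Duhamel's formula and the dual of the last inequality,
\begin{multline}\label{stab}
\|Pw(t_1)-\e^{-\ii(t_1-t_0)H}Pw(t_0)\|\\
\le\int_{t_0}^{t_1}\|P(\ii\partial_t-T)w\|\,dt+\Big(\|M\|\int_{t_0}^{t_1}\|1_{\mathcal B}w\|^2dt\Big)^{1/2}.
\end{multline}

\emph{Step 2: approximate solutions.} Let $q$ be the quadratic Taylor term of $\gamma$. For bounded $\xi'$ we have $Y=y+q(\xi')+O(n^{-1/2})$. Fix a nonzero $\beta\in C_c^\infty(\nu^\perp\times\R)$. For a real zero $s$ of $g$ put $v_s=v(\theta+s\nu)$, so that $v_s\cdot\nu=g'(s)\ne0$. Define $a^s\in C_c^\infty(\R^d)$ by
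\[
a^s(\xi'-\tau v_s)=\e^{\ii sq(\xi')}\beta(\xi',\tau),\qquad\text{so that}\qquad\|a^s\|_2^2=|g'(s)|\,\|\beta\|_2^2.
\]
We set
\[
w_s(t,m)=n^{-d/4}\e^{\ii\theta\cdot m-\ii tf(\theta)}\times
\begin{cases}
\e^{\ii sy}a^s(\xi-\tau v_s),&s\in Z_+\cup Z_-,\\
\e^{\ii sY}\beta(\xi',\tau)1_{\Lambda'\cup\mathcal B}(m),&s\in Z_0.
\end{cases}
\]
For real $s$, Taylor's formula gives $\|(\ii\partial_t-T)w_s\|=O(n^{-1})$. For $s\in Z_0$ we use $g(s)=0$ and $Y(m+k)-Y(m)=k\cdot\nu+O(n^{-1/2})$. The residual on $\Lambda'$ is then $O(n^{-d/4-1/2}\e^{-Y\mathrm{Im}\,s})$. Each unit layer in $Y$ contains $O(n^{r/2})$ nodes of its support, so its norm is $O(n^{-3/4})$. For a finite sum $w=\sum c_sw_s$ and $t_1=-t_0=n^{2/3}$, the first term on the right of \eqref{stab} therefore tends to zero.

We turn to the second term. For real $s$ we have $|\xi|=O(n^{1/6})$ on the support of $w_s$. On its intersection with $\mathcal B$ this gives $\nu\cdot\xi=O(n^{-1/6})$. Since $v_s\cdot\nu\ne0$, it follows that $\tau$ and $\xi$ are bounded there, and then so is $y$. Thus, on $\mathcal B$, the function $w$ is supported where $\xi',\tau$ are bounded and $-\ell-o(1)<Y\le0$, and there
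\[
|w|=n^{-d/4}\big(|\beta(\xi',\tau)h(Y)|+o(1)\big),\qquad h=\sum c_s\chi_s.
\]
No nonzero integer vector is parallel to $\nu$. So Poisson summation gives $n^{-r/2}\sum_mF(\xi',y)\to\int F$ for $F\in C_c^\infty(\nu^\perp\times\R)$. The same holds with $Y$ in place of $y$, because $y\mapsto y+q(\xi')$ preserves measure. Consequently
\[
\limsup_{n\to\infty}\int_{t_0}^{t_1}\|1_{\mathcal B}w\|^2dt\le\|\beta\|_2^2\,\|h\|_{L^2(-\ell,0)}^2.
\]

At time $\pm n^{2/3}$, only the waves with $s\in Z_\pm$ meet $\Lambda'$, and they lie inside it. For $s\in Z_\pm$ let $J_s$ be the sequence $\e^{\pm\ii n^{2/3}A_n}w_s(\pm n^{2/3})$. It is carried by the ray of frequency $\theta+s\nu$ which starts, or ends, at $x$ at time $0$. The $J_s$ with $s\in Z_+$ are mutually orthogonal, and so are those with $s\in Z_-$. We have $\|J_s\|^2=|g'(s)|\,\|\beta\|_2^2$, and \eqref{stab} becomes
\begin{equation}\label{key}
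\Big\|\sum_{s\in Z_+}c_sJ_s-\sum_{s\in Z_-}c_sJ_s\Big\|\le\|M\|^{1/2}\|\beta\|_2\,\Big\|\sum_{s\in Z_+\cup Z_-\cup Z_0}c_s\chi_s\Big\|_{L^2(-\ell,0)}.
\end{equation}

\emph{Step 3: the coefficients.} Let $s'\in Z_+$. For $h$ in the span of Lemma \ref{complete}, let $L_{s'}h$ be the coefficient of $\chi_{s'}$. By \eqref{key},
\[
\sum_{s'\in Z_+}g'(s')|L_{s'}h|^2\le\|M\|\,\|h\|^2.
\]
So the $L_{s'}$ extend to $L^2(-\ell,0)$ with the same bound. For $s\in Z_-$, approximate $\chi_s$ by elements of that span and apply \eqref{key} to the difference. This gives
\begin{equation}\label{scatter}
J_s=-\sum_{s'\in Z_+}(L_{s'}\chi_s)J_{s'}.
\end{equation}
Hence the matrix $S_{s's}=|g'(s')/g'(s)|^{1/2}L_{s'}\chi_s$ has orthonormal columns, and its rows have norm at most $1$. We put $p=|S_{s's}|^2$, which depends only on the two states and satisfies a). It is Borel, because $L_{s'}\chi_s$ is a limit of coefficients of orthogonal projections on finitely many exponentials.

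To prove positivity, consider $\Phi(z)=L_{s'}\chi_z$, the Fourier transform of a function in $L^2(-\ell,0)$. It equals $1$ at $s'$ and vanishes on the rest of $Z_+\cup Z_0$. Suppose that $\Phi(s)=0$. By the Paley--Wiener theorem, $\Phi(z)(z-s')/(z-s)$ is a nonzero transform of the same kind. It vanishes on all of $Z_+\cup Z_0$, against Lemma \ref{complete}.

The ray $e$ corresponds to $s=0$, and $a^0$ is an arbitrary nonzero function in $C_c^\infty$. So \eqref{scatter} proves b) for the sequences $\omega_nJ_0$, which are dense among those carried by $e$. Along a convergent sequence of these, the components on each child are Cauchy, by orthogonality, and the tails of the series are uniformly small. This proves b) on $\Gamma$.

Finally let $x\in W$. By (A2), $\mathcal B$ is locally one lattice hyperplane, and $T$ commutes with the reflection $m\mapsto m^*$ in it. If $w_0$ is the incoming wave defined as above, then $w_0(t,m)-w_0(t,m^*)$ vanishes on $\mathcal B$. Duhamel's formula gives b) with $p=1$.
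\end{proof}

\subsection{The random billiard}

We define a Markov process $\zeta_t$ on $X$. It follows a ray $e$ to its end, and then chooses the child $e'$ with probability $p(e,e')$. For $e\in\cT_\zeta$, let $p(e)>0$ be the probability that the process started at $\zeta$ visits $e$. Let $\alpha_e$ be the value of $|v\cdot\nu|$ at the start of $e$.

\begin{lem}\label{process}
For almost every $\zeta$ the following statements hold.
\begin{itemize}
\item[a)] For every $t>0$, the sum of $p(e)/\alpha_e$ over the rays of $\cT_\zeta$ starting in $(0,t)$ is finite.
\item[b)] Distinct rays of $\cT_\zeta$ which are alive at the same time have distinct frequencies.
\end{itemize}
Moreover, the process is almost surely defined for all times, and it preserves $\mu$.
\end{lem}

\begin{proof}
Record the initial state and the starting time of each ray of generation $1,\dots,k$, with weight $p(e)\,d\mu(\zeta)$. We claim that the resulting measure is at most $d\eta\,dt$ on $\{t>0\}$. This is trivial for $k=0$. If it holds for $k$, then the final states and times of these rays have a measure at most $d\eta\,dt$ on $\{t>|I_e|\}$. Those of the roots have the measure $d\eta\,dt$ on $\{0<t<|I_e|\}$. The sum is at most $d\eta\,dt$. This bound survives one reflection, by Lemma \ref{null} and Proposition \ref{refl} a), which proves the claim.

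Speeds are at most $c_0$, and $|v\cdot\nu|^{-1}d\eta$ is finite on bounded sets. So the claim gives a). Since $\alpha_e\le c_0$, the expected number of reflections in a finite time is finite. The claim also shows that, if $\zeta_0$ has law $\mu$, then the law of $\zeta_t$ is at most $\mu$. Being a probability measure, it equals $\mu$.

For b), Lemmas \ref{nondeg} and \ref{null} allow us to assume that all frequencies in the tree are nondegenerate, and that $\Gamma$ is hit only at points of nonzero curvature. Of two distinct rays alive at the same time, neither descends from the other. In the unfolded tree, go back from the first to the point where their lineages separate, and then forward to the second. This path is a chain with points on $\widetilde\Gamma$. If the two frequencies coincide, then $\theta_N\in\sigma\theta_0+2\pi\Z^d$ for some sign matrix $\sigma$. By Theorem \ref{chains} and integration in $E$, the states occurring in such chains form an $\eta$-null set. Almost every tree avoids it, by Lemma \ref{null}.
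\end{proof}

It follows that $\cP_tb(\zeta)=\mathbb E_\zeta\,b(\zeta_t)$ defines a contraction semigroup on $L^2(\mu)$. It is strongly continuous, as one sees on test symbols.

\begin{lem}\label{ergodic}
A function $b\in L^2(\mu)$ is fixed by all $\cP_t$ if and only if it is a function of $f(\theta)$.
\end{lem}

\begin{proof}
The process conserves $f$, which gives one implication. Conversely, if $b$ is fixed, then the invariance of $\mu$ gives $\mathbb E_\mu|b(\zeta_t)-b(\zeta_0)|^2=0$ for all $t$. Integrate in $t$ and use $p>0$. For almost every incoming state, we find that $b$ has one and the same value almost everywhere on the incoming ray and on all its children. We attach this value to the corresponding states.

For almost every $x\in\Gamma$ and $E$ we obtain a function on $\{f=E\}$. Outside a null set, it has equal values at points of the same orbit of the flow $\theta\mapsto\theta+s\nu(x)$. This flow is ergodic on $\T^d$ and almost everywhere transversal to the level set. So the function is almost everywhere a constant $b_E(x)$. We extend $b_E$ to $\widetilde\Gamma$ by folding. By (A4) and Lemma \ref{nondeg}, almost every point of $X$ lies on a chord of $\widetilde\Omega$ with ends on $\widetilde\Gamma$. It remains to prove that $b_E$ is constant, for almost every $E$.

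Let $\mathcal G$ be the open set of directions $v(\theta)/|v(\theta)|$, with $\theta$ nondegenerate and $f(\theta)=E$. We may assume that it is nonempty. Call an end of a chord \emph{good} if it lies on $\widetilde\Gamma$ and the chord is transversal there. By (A3), (A4) and Sard's theorem, each $x\in\Gamma$ is an end of a chord with direction in $\mathcal G$ and two good ends $x,x'$. All nearby pairs $(y,y')$ of boundary points are joined by such chords, and $b_E(y)=b_E(y')$ for almost every pair. So $b_E$ is almost everywhere constant near $x$. We may thus take $b_E$ locally constant. It then has equal values at the ends of every chord with direction in $\mathcal G$ and two good ends.

Let $x_1,x_2\in\Gamma$. Choose $w_0\in\mathcal G$ transversal to $\Gamma$ at both points, with $\pm w_0$ satisfying (A4). Choose a connected open $O\Subset\Omega$ which meets the two chords of direction $w_0$ having an end at $x_1$ and at $x_2$. By compactness, there is a connected open neighbourhood $\mathcal G_0\subset\mathcal G$ of $w_0$ such that the chord determined by each element of $O\times\mathcal G_0$ is bounded.Consider the chords with no good end. They lie on lines through two points, each on $\widetilde\Gamma$ or on one of the manifolds covering $\widetilde\Sigma$. Modulo the direction of the line, each of the two tangent spaces has dimension at most $d-2$. So the map from pairs of points to lines has rank at most $2d-4$ at these pairs. For a $C^k$ map on a manifold of dimension $l$, the set of points of rank at most $\rho<l$ has an image of zero Hausdorff measure in dimension $\rho+(l-\rho)/k$ \cite[3.4.3]{Fed}. Hence these lines form a set of zero $(2d-3)$-dimensional measure.

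The chords with no good end therefore correspond to a closed subset of $O\times\mathcal G_0$ of zero $(2d-2)$-dimensional measure. Since $O\times\mathcal G_0$ has dimension $2d-1$, the complement is connected. On it, the value of $b_E$ at a good end is well defined and locally constant. Hence $b_E(x_1)=b_E(x_2)$.
\end{proof}

\subsection{The limit evolution and the proof of Theorem \ref{main}}

A tree has arbitrarily many reflections in a finite time, so Proposition \ref{refl} must be iterated with some care.

\begin{lem}\label{propag}
Fix $t>0$. For almost every $\zeta=(x,\theta)$ with $\dist(x,\Sigma)>c_0t$, and every packet $\psi$ at $\zeta$, the sequence $(U_n(t)\psi_n)$ is an orthogonal sum of packets at the points $e(t)$. Here $e$ ranges over the rays of $\cT_\zeta$ alive at time $t$, and the squared norms are $p(e)\|\psi\|^2$.
\end{lem}

\begin{proof}
We may assume that $\|\psi\|=1$ and that no ray of the tree ends exactly at time $t$. Proposition \ref{refl} defines recursively sequences $\psi_e$, carried by $e\in\cT_\zeta$, with $\|\psi_e\|^2=p(e)$. By Lemma \ref{process} b), those carried by rays alive at the same time are orthogonal.

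The rays starting in $(0,t)$ do so on a compact subset of $\Gamma\cup W$, where there are interior tangent balls of a fixed radius. Hence each of them is alive on an initial interval $I'_e$ with $c\,\alpha_e\le|I'_e|\le1$. For a finite set $\mathcal F$ of such rays, write
\[
\sum_{e\in\mathcal F}\psi_e=\int_0^{t+1}\sum_{e\in\mathcal F}\frac{1_{I'_e}(\tau)}{|I'_e|}\,\psi_e\,d\tau.
\]
The sum under the integral is orthogonal. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_{e\in\mathcal F}\psi_e\Big\|^2\le\frac{t+1}c\sum_{e\in\mathcal F}\frac{p(e)}{\alpha_e}.
\]
By Lemma \ref{process} a), the series of all $\psi_e$, over the rays starting before $t$, converges unconditionally. Each $\psi_e$ is the sum of the terms carried by its children. So the sum over the rays ending before $t$ equals the sum over the rays starting in $(0,t)$. Subtracting each from the whole series, we see that the sum over the rays alive at time $t$ equals $\psi$.
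\end{proof}

\begin{thm}\label{egorov}
Let $(\Omega,f)$ be admissible and let $\{\Lambda_n\}$ be a grid on $\Omega$. For all test symbols $b,b'$ and all $t>0$,
\[
\lim_{n\to\infty}\frac1{d_n}\tr\big(\Op_n(b')^*U_n(t)^*\Op_n(b)U_n(t)\big)=\int_X\overline{b'}\,\cP_tb\,d\mu.
\]
\end{thm}

\begin{proof}
We remove the corners by a correction of small rank, as in the a.c.s. theory. Fix a ball containing all points within distance $c_0t$ of the spatial support of $b'$, and let $K$ be a large integer. By (A3), the points of this ball within distance $c_0t/K$ of $\Sigma$ are covered by a finite union $\mathcal N$ of cubes, of volume $O(K^{-2})$. Let $\Xi_n$ be the diagonal projection which deletes the nodes in $n\mathcal N$, and put $V_n=(U_n(t/K)\Xi_n)^K$. For large $n$, the matrix $V_n-U_n(t)$ has norm at most $2$ and rank $O(d_n/K)$.

Take $a\in C_c^\infty(\R^d)$ with $\|a\|_2=1$, and write $\phi_\zeta=\phi_n[\zeta,a]$. Direct integration gives $n^d(2\pi)^{-d}\int_{\R^d\times\T^d}\phi_\zeta\phi_\zeta^*\,d\zeta=I$. Thus the normalized trace, with $V_n$ in place of $U_n(t)$, equals
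\[
\frac{n^d}{(2\pi)^dd_n}\int\big(V_n\Op_n(b')\phi_\zeta\big)^*\Op_n(b)V_n\phi_\zeta\,d\zeta.
\]
The integrand is bounded and, for large $n$, supported in a fixed compact subset of $X$.

Since $\mu$ is invariant and $p(e)>0$, almost every tree avoids a given null subset of $X$ at a given time. We may therefore apply Lemma \ref{propag} $K$ times, with $\Xi_n$ acting as $0$ or $1$ on each packet. By Lemma \ref{process} b), the integrand converges almost everywhere to $\overline{b'(\zeta)}\,\mathbb E_\zeta[b(\zeta_t)1_{\mathcal E}]$. Here $\mathcal E$ is the event that the process avoids $\mathcal N$ at the times $jt/K$, $0\le j<K$. Under $\mu$, its complement has probability $O(1/K)$. We conclude by dominated convergence, and by letting $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The seminorm
\[
\Delta(\{B_n\})=\limsup_{n\to\infty}\Big(\frac1{d_n}\sum_j|u_{n,j}^*B_nu_{n,j}|^2\Big)^{1/2}
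\]
is at most $\limsup_n\|B_n\|_n$. It is unchanged if $B_n$ is replaced by the average $\tau^{-1}\int_0^\tau U_n(t)^*B_nU_n(t)\,dt$. For a test symbol $b$, Theorem \ref{egorov} therefore gives
\[
\Delta(\{\Op_n(b)\})^2\le\frac2{\tau^2}\int_0^\tau(\tau-t)\,\mathrm{Re}\int_X\overline b\,\cP_tb\,d\mu\,dt.
\]
Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ on the functions of $f$. By the mean ergodic theorem and Lemma \ref{ergodic}, the right side tends to $\|\Pi b\|^2$ as $\tau\to\infty$. By approximation, $\Delta(\{B_n\})\le\|\Pi\kappa\|$ for every sequence with symbol $\kappa$.

The coarea formula gives $\Pi\kappa=\langle\kappa\rangle\circ f$. Hence, for a polynomial $q$,
\[
\Delta(\{B_n-q(A_n)\})\le\|(\langle\kappa\rangle-q)\circ f\|_{L^2(\mu)}=:\varepsilon.
\]
The function $\langle\kappa\rangle$ is bounded, and continuous outside the critical values of $f$. So \eqref{szego} gives $d_n^{-1}\sum_j|(\langle\kappa\rangle-q)(\lambda_{n,j})|^2\to\varepsilon^2$. By the triangle inequality, the upper limit of the expression in \eqref{QE} is at most $4\varepsilon^2$. A suitable choice of $q$ makes $\varepsilon$ arbitrarily small.
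\end{proof}

\section{Applications and examples}\label{sec:appl}

Two choices of $B_n$ show the content of Theorem \ref{main}. First let $O\subset\Omega$ be bounded and Peano--Jordan measurable, and let $B_n$ be the diagonal sampling matrix of $1_O$. For all but $o(d_n)$ indices $j$ we obtain
\[
\sum_{m\in\Lambda_n\cap nO}|u_{n,j}(m)|^2=\frac{|O|}{|\Omega|}+o(1).
\]
Next let $B_n$ be the restricted Toeplitz matrix generated by $\kappa\in C(\T^d)$, and put $\hat u(\theta)=\sum_mu(m)\e^{-\ii m\cdot\theta}$. For all but $o(d_n)$ indices,
\[
\frac1{(2\pi)^d}\int_{\T^d}\kappa\,|\hat u_{n,j}|^2\,d\theta=\langle\kappa\rangle(\lambda_{n,j})+o(1).
\]

\subsection{Bounded domains}

Take $\Lambda_n=\Z^d\cap n\Omega$, and any real trigonometric polynomial $f$ whose frequencies span $\R^d$. Theorem \ref{main} applies to every smooth bounded convex domain of positive curvature. It also applies to every bounded connected domain with real analytic boundary. Indeed, on each boundary component the curvature is analytic, and it is nonzero at a point farthest from the origin.

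On the unit disc, a positive proportion of the eigenfunctions of the continuous Dirichlet Laplacian are negligible in $\{|x|<1/2\}$. In contrast, a typical eigenvector of the five-point Laplacian has asymptotically a quarter of its mass there. This is compatible with the convergence of the scheme, which concerns eigenpairs of fixed index.

Some hypothesis on the boundary is necessary. On a square with sides parallel to the grid, take the five-point Laplacian, the sine basis and $\kappa=\cos\theta_1-\cos\theta_2$. Then $\langle\kappa\rangle=0$, while the limit in \eqref{QE} equals $1$.

\subsection{An unbounded domain of finite measure}

The model domain of \cite{ASST} is
\[
\Omega=\{(x,y):x>0,\ 0<y<\min(1,x^{-2})\}.
\]
Its scalar constant coefficient discretizations have the symbols
\begin{align*}
f_{P_1}&=4-2\cos\theta_1-2\cos\theta_2,\\
f_{Q_1}&=(8-2\cos\theta_1-2\cos\theta_2-4\cos\theta_1\cos\theta_2)/3.
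\end{align*}
Take $R=(0,\infty)\times(0,1)$, let $\Gamma$ be the arc $y=x^{-2}$, $x>1$, and let $\Sigma$ consist of the three corners. Conditions (A1)--(A3) are immediate. Along a folded half-line not parallel to an axis, $x\to\infty$ while $y$ returns periodically to $1/2$. This gives (A4). Since the height is nonincreasing, $\Z^2\cap n\Omega$ has at most $2n^2=|\Omega|n^2$ points, and so these sets form a grid.

Theorem \ref{main} thus holds for both schemes. It also holds on the moving truncations $\Omega\cap\{x<t_n\}$, for any $t_n\to\infty$, since their nodes again form a grid on $\Omega$. So in these experiments of \cite{ASST}, as the step tends to zero, a typical eigenvector singles out a level curve of $f$ but no point $(\theta_1,\theta_2)$ on it.

\section{Conclusions}\label{sec:end}

For scalar banded Hermitian Toeplitz matrices on admissible domains, the symbol determines the distribution of almost all eigenvectors, both in space and in frequency. Over times of the order of the inverse step size, the averaged evolution is an ergodic random billiard, although the matrices contain no randomness. Both facts rest on Theorem \ref{chains}, which holds for arbitrary smooth mirrors of nonzero curvature.

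The following problems are not settled here.
\begin{enumerate}
\item Matrix-valued symbols, such as that of quadratic Finite Elements, and the dense matrices of fractional equations. The commutator identity behind \eqref{stab} uses a scalar symbol and a finite stencil.
\item Variable coefficients. The rays are then curved, and (C4) no longer determines a frequency algebraically from the two ends of a ray.
\item Flat sides which are not parallel to the grid, and boundaries of finite smoothness. Between two parallel sides, distinct branches can recombine.
\item The rate of convergence in \eqref{QE}, and the nature of the exceptional eigenvectors.
\end{enumerate}

\end{document}
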